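\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\av}{\operatorname{av}}
\begin{document}

\title{Improved and optimal convergence exponents for discrete-time schemes in stochastic control under $G$-expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
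\maketitle

\textbf{Abstract}. We sharpen the error bounds for Jiang's discrete-time schemes for control problems driven by a scalar $G$-Brownian motion. The state dimension is arbitrary, the diffusion may degenerate, the coefficients are bounded, and the data are Lipschitz in space. We assume that the standardized increments of the scheme have uniformly bounded moments of order $p>2$. For coefficients that are Lipschitz in time, the known orders $1/6$ (for $p=3$) and $1/4$ (for $p=4$ and zero third moment) improve to every order below $1/3$ and $1/2$. Both exponents are optimal. For coefficients that are $1/2$-H\"older in time, we obtain every order below $7/30$ and $7/20$, and the optimal exponent $1/2$ when $p\geq7$ and the third moment is zero.

\textbf{MSC-classification}. 93E20 (49L20 49M25 60G65 65M15)

\section{Introduction}

Peng's $G$-expectation \cite{P} describes Brownian noise whose variance is only known to lie in an interval $[\underline\sigma^2,\bar\sigma^2]$. Given such a noise $B$, we study the controlled system
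\begin{equation}\label{sde}
dX_s=b(s,X_s,\alpha_s)ds+\sigma(s,X_s,\alpha_s)dB_s+h(s,X_s,\alpha_s)d\langle B\rangle_s,\quad X_t=x\in\R^m,
\end{equation}
and its value function
\begin{equation}\label{value}
v(t,x)=\sup_\alpha\hat\E\Big[g(X_T)+\int_t^Tf(s,X_s,\alpha_s)ds\Big].
\end{equation}
Jiang \cite{J} approximated $v$ by replacing the increments of $B$ and $\langle B\rangle$ over a step $\Delta$ with $\sqrt\Delta\,\xi$ and $\Delta\xi^2$, where $\xi$ ranges over a family of centered random variables. Theorem 4.1 of \cite{J} gives the order $1/6$ under third moments. It gives $1/4$ under fourth moments if $\E[\xi^3]=0$.

These orders come from Krylov's method of shaking the coefficients \cite{K99}, and they recur throughout the theory of degenerate problems. The order $1/4$ was proved for semi-Lagrangian schemes by Debrabant and Jakobsen \cite{DJ}, and for piecewise constant policies by Jakobsen, Picarelli and Reisinger \cite{JPR}. It is also the order in the recent work \cite{JM}. For Gauss--Hermite schemes, Picarelli and Reisinger \cite{PR} obtained on one side an order that approaches $1/2$ as the number of nodes grows, with $1/4$ on the other side. For Peng's central limit theorem and related approximations, see \cite{K20,HL,BJKL}. Song \cite{S} recently proved the rate $N^{-1/2}\log N$ for the one-dimensional $G$-heat equation with $\underline\sigma>0$. In that special case his bound is stronger than ours, but it rests on regularity that is unavailable for \eqref{value}.

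In this paper we improve both parts of Jiang's theorem, on both sides of the error. Suppose that the standardized variables $\xi/\E[\xi^2]^{1/2}$ have uniformly bounded $p$-th moments. Theorem \ref{main} gives every order below the exponents in the last two columns of the table, which refer to the time regularity of the coefficients. The starred exponents are optimal.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Moments & Order in \cite{J} & $1/2$-H\"older, as in \cite{J} & Lipschitz\\ \hline
$p=3$ & $1/6$ & $7/30$ & $1/3^{\,*}$\\
$p=4$ & $1/6$ & $1/3$ & $1/3$\\
$p=4$, $\E[\xi^3]=0$ & $1/4$ & $7/20$ & $1/2^{\,*}$\\
$p\geq7$, $\E[\xi^3]=0$ & $1/4$ & $1/2^{\,*}$ & $1/2^{\,*}$\\ \hline
\end{tabular}
\end{center}
The last row covers the trinomial scheme and every fixed Gauss--Hermite scheme. More generally, for Lipschitz coefficients and $2<p\leq4$ the optimal exponent is $1-2/p$, provided that $\E[\xi^3]=0$ when $p>3$. Standardizing the moments makes no difference if $\underline\sigma>0$ or if the family is finite. Otherwise it is an additional restriction.

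The classical argument bounds the truncation error of a mollified supersolution in the supremum norm. We bound it on average along controlled paths, in terms of their loss of optimality. The main new tool, Theorem \ref{tube}, estimates the average cost of freezing the current control for a short time.

Section 2 collects preliminaries. Section 3 describes the scheme and constructs smooth supersolutions. The error bound is proved in Section 4, and Section 5 contains the examples showing optimality. Theorem \ref{tube} is proved in the Appendix.

\section{Preliminaries}

Throughout, $B$ is a one-dimensional $G$-Brownian motion, where $G(r)=\frac12(\bar\sigma^2r^+-\underline\sigma^2r^-)$ and $0\leq\underline\sigma\leq\bar\sigma<\infty$. We refer to \cite{P} for the expectation $\hat\E$ and the space $M_G^2$.

Fix $\gamma\in\{1/2,1\}$, and put $[z]=|t|^\gamma+|x|$ for $z=(t,x)\in\R^{1+m}$. Let $\zeta\geq0$ be smooth and supported in $\{[z]<1\}$, with $\int\zeta=1$ and $\zeta(0)>0$. For $0<\ep\leq1$ set
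\[
\zeta_\ep(t,x)=\ep^{-m-1/\gamma}\zeta(t/\ep^{1/\gamma},x/\ep),\quad u^{(\ep)}=u*\zeta_\ep,\quad \partial_\ep^\alpha=(\ep^{1/\gamma}\partial_t)^{\alpha_0}(\ep D_x)^{\alpha'}.
\]
We write $X\lessapprox Y$ if $X\leq C_\nu\ep^{-\nu}Y$ for every $\nu>0$.

\begin{lemma}\label{interp}
If $|\partial_\ep^\alpha\phi|\leq C_\alpha M/\ep$ on $\R^{1+m}$ for all $\alpha$, then for all $\alpha$ and $\nu>0$,
\[
|\partial_\ep^\alpha\phi|\leq C_{\alpha,\nu}\,\ep^{-\nu}|\phi|^{(\ep)}+M\ep .
\]
\end{lemma}

\begin{proof}
Work in the variables $(t/\ep^{1/\gamma},x/\ep)$. Take a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,j-1$ vanish. Convolving with it at a small scale $s$ and using Taylor's formula, we get
\[
|\partial_\ep^\alpha\phi|\leq C\big(s^{-m-1-|\alpha|}|\phi|^{(\ep)}+s^jM/\ep\big).
\]
Choose $j$ large, and let $s$ be a small multiple of $\ep^{2/j}$.
\end{proof}

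\medskip
We also need two classical facts about a convex body $K$ in dimension $d$, that is, a compact convex set with nonempty interior. By John's theorem \cite{John}, there are a Euclidean norm and a point $w_\circ$ such that $K$ lies between the balls of radii $1$ and $d$ about $w_\circ$. Second, a nonnegative affine function on $K$ is at most $d+1$ times its value at the centroid.

\section{Discrete-time approximation}

\subsection{Formulation of the problem}

The controls in \eqref{value} are the processes in $M_G^2$ with values in a compact set $A$. We assume the following.
\begin{description}
\item[(H1)] The maps $b,\sigma,h:[0,T]\times\R^m\times A\to\R^m$ are continuous and bounded by $L$. Each of them satisfies $|\varphi(z,a)-\varphi(z',a)|\leq L[z-z']$.
\item[(H2)] The real function $f$ satisfies the same conditions, and $g$ is $L$-Lipschitz.
\end{description}
For $\gamma=1/2$ these are the assumptions of \cite{J}.

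The only property of $v$ that we use is that it is the unique viscosity solution of linear growth of
\begin{equation}\label{hjb}
\partial_tv+\sup_{a\in A,\ \theta\in[\underline\sigma^2,\bar\sigma^2]}\Big\{\tfrac\theta2\sigma^\top D_x^2v\,\sigma+(b+\theta h)\cdot D_xv+f\Big\}=0,\quad v(T,\cdot)=g;
\end{equation}
see \cite{HJY,J}. Thus $v$ is also the value function of the classical problem with control $(a,\theta)$, drift $b+\theta h$ and volatility $\sqrt\theta\sigma$. In particular, it is Lipschitz in $x$ and $1/2$-H\"older in $t$. Since \eqref{hjb} is affine in $\theta$, one may restrict $\theta$ to any set with infimum $\underline\sigma^2$ and supremum $\bar\sigma^2$.

For this classical problem, the Euler scheme with step $\delta$ and noise $\pm\sqrt\delta$ has an error of at most $C\delta^{1/4}$, uniformly in $(t,x)$ \cite[Section 3.2]{JPR}. We call it the binomial scheme.

\subsection{Discrete approximation scheme}

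Let $\Theta$ be a family of centered real random variables with $\inf_\Theta\E[\xi^2]=\underline\sigma^2$ and $\sup_\Theta\E[\xi^2]=\bar\sigma^2$. Put $\Delta=T/N$ and $t_n=n\Delta$. The scheme of \cite{J} is $\hat v_\Delta(T,\cdot)=g$ and
\begin{equation}\label{scheme}
\hat v_\Delta(t_n,x)=\sup_{a\in A,\ \xi\in\Theta}\E\big[\hat v_\Delta(t_{n+1},x+b\Delta+\sigma\sqrt\Delta\,\xi+h\Delta\xi^2)+f\Delta\big],
\end{equation}
with the coefficients evaluated at $(t_n,x,a)$.

\begin{example}\label{two}
Let $\Theta$ contain one variable for each $s\in\{\underline\sigma,\bar\sigma\}$. In the trinomial scheme, where $\bar\sigma\leq1$, this variable takes each of the values $\pm1$ with probability $s^2/2$ and is zero otherwise. In a Gauss--Hermite scheme it is $s\xi$, where the law of $\xi$ is the Gauss quadrature rule for $N(0,1)$ with at least two nodes.
\end{example}

\subsection{Shaking the coefficients with a penalty}

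Call the problem \emph{normalized} if its coefficients are defined for all $t\in\R$, satisfy (H1)--(H2) and vanish for $t\notin[-1,2]$, and if its value function $V$, with terminal time $3$, satisfies $|V(z)-V(z')|\leq L[z-z']$. We extend $V$ to $t>3$ as a constant in time. We work with a normalized problem until the last step of the proof of Theorem \ref{main}.

A \emph{label} is a triple $c=(z',a,\xi)\in\R^{1+m}\times A\times\Theta$. With $\theta=\E[\xi^2]$ and the coefficients evaluated at $(z',a)$, put
\[
b_c=b+\theta h,\quad\sigma_c=\sqrt\theta\sigma,\quad h_c=\theta h,\quad f_c=f,\quad\pi_c(z)=\ep+[z-z']^2/\ep .
\]
Thus $\pi_c(z)$ is a price for using at $z$ the coefficients belonging to $z'$. It satisfies
\begin{equation}\label{pishift}
\pi_c(z+y)\leq2(1+[y]^2/\ep^2)\pi_c(z).
\end{equation}
Fix an auxiliary step $\delta\leq\ep^8$. Let $\epsilon$ be a random sign and $\mathcal N$ a standard normal variable. Let $\tilde\xi=\xi/\sqrt\theta$, with $\tilde\xi=\epsilon$ if $\theta=0$. Define
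\begin{align*}
P_s^cu(t,x)&=\E u(t+s,x+b_cs+\sigma_c\sqrt s\,\mathcal N),\\
\hat P^cu(t,x)&=\E u\big(t+\Delta,x+b_c\Delta+\sigma_c\sqrt\Delta\,\tilde\xi+h_c\Delta(\tilde\xi^2-1)\big),
\end{align*}
and the three defects
\begin{align*}
\psi_c[u]&=-\partial_tu-b_c\cdot D_xu-\tfrac12(\sigma_c\cdot D_x)^2u-f_c,\\
\hat\psi_c[u]&=\Delta^{-1}(u-\hat P^cu)-f_c,\\
\psi_c^\delta[u]&=\delta^{-1}\big(u-\E u(t+\delta,x+b_c\delta+\sigma_c\sqrt\delta\,\epsilon)\big)-f_c .
\end{align*}
For fixed $c$, all of these commute with translations.

\begin{definition}
A \emph{walk} is a process
\[
Z_{i+1}=Z_i+(\delta,\ b_{c_i}\delta+\sigma_{c_i}\sqrt\delta\,\epsilon_{i+1}),\qquad 0\leq i<\tau .
\]
Here $Z_0$ is deterministic, the $\epsilon_i$ are independent random signs, the label $c_i$ is a function of $\epsilon_1,\dots,\epsilon_i$, and $\tau\geq0$ is a bounded stopping time. For a function $\Gamma_c(z)$ we write $\langle\Gamma\rangle=\E\sum_{i<\tau}\delta\,\Gamma_{c_i}(Z_i)$. The \emph{regret} and the \emph{penalty} of the walk are
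\[
\cR=V(Z_0)-\E V(Z_\tau)-\langle f\rangle,\qquad\Pi=\ep+\langle\pi\rangle .
\]
For $M\geq1$, a function $u$ is \emph{$M$-smooth} if $|u-V|\leq M\ep$ and $|\partial_\ep^\alpha u|\leq\|\partial^\alpha\zeta\|_{L^1}M\ep$ for all $\alpha\neq0$.
\end{definition}

Constants never depend on $\ep,\delta,\Delta,M$, the label or the walk. If $u$ is Borel and $|u-V|\leq M\ep$, then $u^{(\ep)}$ is $CM$-smooth. If $u$ is $M$-smooth, Taylor's formula shows that $\psi_c[u]$ and $\hat\psi_c[u]$ satisfy the hypothesis of Lemma \ref{interp}, and that
\begin{equation}\label{fine}
|\partial_\ep^\alpha(\psi_c^\delta[u]-\psi_c[u])|\leq C_\alpha M\sqrt\delta\,\ep^{-2}\leq C_\alpha M\ep^2 .
\end{equation}
Summing along a walk and using $\ep\langle1\rangle\leq\Pi$, we obtain
\begin{equation}\label{dynkin}
\langle\psi[u]\rangle=u(Z_0)-\E u(Z_\tau)-\langle f\rangle+O(M\ep\Pi)=\cR+O(M\Pi).
\end{equation}

\begin{proposition}\label{env}
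Assume that \emph{(H1)--(H2)} hold. Let $M\geq1$, and let $\Gamma_c(z)\geq0$ be continuous in $z$. Suppose that $\langle\Gamma\rangle\leq\cR^++M\Pi$ for every walk. Then there is a $C_0M$-smooth function $U$ such that
\[
\psi_c[U]+C_0M\pi_c\geq\Gamma_c^{(\ep)}\quad\text{for all }c .
\]
The constant $C_0$ does not depend on $\Gamma$.
\end{proposition}

\begin{proof}
Let $\varphi(x)=(\ep^2+|x|^2)^{1/2}$. Take one step of length $s$, of either a walk or the scheme, from $(t,x)$ with label $c=(z',a,\xi)$. With the same noise, take one step from $(t,\bar x)$ with label $\bar c=((t,\bar x),a,\xi)$. The resulting positions $X,\bar X$ satisfy
\begin{equation}\label{couple}
\E\varphi(X-\bar X)+s|f_c-f_{\bar c}|\leq(1+Cs)\varphi(x-\bar x)+Cs\,\pi_c(t,x).
\end{equation}
Indeed, the coefficients differ by at most $C(|x-\bar x|+[(t,x)-z'])$. For the terms of order $s$, use that $\varphi$ is $1$-Lipschitz. For the centered term $Y$ of order $\sqrt s$, use $\E\varphi(x+Y)\leq\varphi(x)+\E|Y|^2/(2\varphi(x))$.

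Let $V^\delta$ be the value of the binomial scheme, so that $|V^\delta-V|\leq C\ep$. Couple a walk of duration at most $2$ as above with the walk that uses the true coefficients. Along the latter, $V^\delta$ plus the accumulated reward is a supermartingale. By \eqref{couple} and Gronwall's lemma, $\cR\geq-C\Pi$. This extends to all walks by cutting them into pieces of duration between $1$ and $2$, because each completed piece contributes at least $\ep$ to $\sum\delta\pi$.

Hence $\langle\Gamma\rangle\leq\cR+M_1\Pi$ with $M_1=M+C$. Define
\[
U^0(z)=\sup\big\{\E V(Z_\tau)+\langle f+\Gamma-M_1\pi\rangle:\ \text{walks with }Z_0=z\big\}.
\]
Then $V\leq U^0\leq V+M_1\ep$, and $U^0$ is lower semicontinuous as a supremum of continuous functions. Conditioning on the first step gives $\psi_c^\delta[U^0]\geq\Gamma_c-M_1\pi_c$. By \eqref{pishift} and \eqref{fine}, the function $U=(U^0)^{(\ep)}$ has the required properties.
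\end{proof}

\medskip
Now suppose that
\begin{equation}\label{super}
U\text{ is $M$-smooth and }\psi_c[U]\geq-M\pi_c\text{ for all }c .
\end{equation}
Put $\Psi_c=|\psi_c[U]|+M\pi_c$ and $\cB=\cR^++M\Pi$. By \eqref{dynkin}, $\langle\Psi\rangle\leq C\cB$. If a walk is translated by $y$ and keeps its labels, then $\cB$ is multiplied by at most $C(1+[y]^2/\ep^2)$.

Let $\Psi_c^*=\Psi_c*\varpi_\ep$, where $\varpi(t,x)=e^{-|t|-|x|}$ is rescaled in the same way as $\zeta$. Then
\begin{equation}\label{star}
\langle\Psi^*\rangle\leq C\cB,\qquad\E\Psi_c^{(\ep)}(z+Y)\leq C\Psi_c^*(z).
\end{equation}
In the second bound, $Y$ is any Gaussian vector with deterministic time component whose mean and covariance are $O(\ep^2)$. That bound follows from $\zeta\leq C\varpi$ and $\varpi(z+y)\leq\varpi(z)/\varpi(y)$.

Fixed translations are thus easy to handle. The next result, proved in the Appendix, handles displacements whose direction depends on the current label.

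\begin{theorem}\label{tube}
Assume \emph{(H1)--(H2)} and \eqref{super}. Let $\ep^2\leq\rho\leq4\ep$, and put $T_\rho(c,z)=\int_0^\rho P_s^c\Psi_c(z)ds$. Then, for every walk and every $y\in\R^{1+m}$,
\[
\langle T_\rho(\cdot+y)\rangle\lessapprox\frac{\rho^2}{\ep^2}\Big(1+\frac{[y]^2}{\ep^2}\Big)\cB .
\]
\end{theorem}

\section{Convergence rate of the discrete approximation scheme}

Our assumption on the increments is the following.
\begin{description}
\item[(H3)] For some $p>2$, we have $\E[|\xi|^p]\leq L\,\E[\xi^2]^{p/2}$ for all $\xi\in\Theta$.
\end{description}
Set $q=\min(p,4)$ if $p>3$ and $\E[\xi^3]=0$ for all $\xi\in\Theta$. Otherwise set $q=\min(p,3)$. Let $\kappa=7/10$ if $\gamma=1/2$, and $\kappa=1$ if $\gamma=1$.

\begin{theorem}\label{main}
Assume that \emph{(H1)--(H3)} hold, and let
\[
0<\beta<\beta^*:=\min\Big\{1-\frac2q,\ \kappa\Big(1-\frac2p\Big)\Big\}.
\]
Then, for all $N\geq1$, $n=0,\dots,N$ and $x\in\R^m$,
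\[
|v(t_n,x)-\hat v_\Delta(t_n,x)|\leq C\Delta^\beta,
\]
where $C$ depends only on $m,L,T,\bar\sigma,p$ and $\beta$.
\end{theorem}

From now on $\ep=\Delta^\beta$, so that $\Delta\leq\ep^2$ for $\Delta\leq1$. We may assume that $p\leq4$ if $\gamma=1$, and that $p\leq7$ if $\gamma=1/2$, since this does not change $\beta^*$. We first estimate the truncation error $\cE_c[u]=\hat\psi_c[u]-\psi_c[u]$.

\begin{proposition}\label{cons}
Assume \emph{(H1)--(H3)} and \eqref{super}. Let $u$ be $M$-smooth, with $|\psi_c[u]|\lessapprox\Psi_c$ for all $c$. There is $\vartheta=\vartheta(p,q,\gamma,\beta)>0$ such that, for small $\Delta$ and every walk,
\[
\langle|\cE[u]|\rangle\leq\Delta^\vartheta(\cR^++M\Pi).
\]
\end{proposition}

\begin{proof}
Step 1. Decomposition. Put $u_\ep=u$ and $\Psi^\ep=\Psi$. For $\ep<r\leq1$, apply Proposition \ref{env} with $r$ in place of $\ep$, the same $\delta$, $\Gamma=0$ and $M=1$. Let $u_r$ be the resulting function, and let $\Psi^r$ be its associated $\Psi$. In all cases
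\begin{equation}\label{ur}
\begin{gathered}
|u_r-V|\leq CMr,\qquad|D_x^ju_r|\leq C_jMr^{1-j}\quad(j\geq1),\\
r^j|D_x^j\psi_c[u_r]|\lessapprox(\Psi_c^r)^{(r)}\quad(j\geq0),
\end{gathered}
\end{equation}
where the last bound comes from Lemma \ref{interp}.

Let $\bar\Psi^r_c(z)$ be the mean of $\Psi_c^r(z+y)$ over $[y]\leq Cr$, with $C$ large, and put $\bar T_\rho^r=\int_0^\rho P_s^c\bar\Psi_c^rds$. The penalty at scale $r$ is at most $(r/\ep)\Pi$. Hence Theorem \ref{tube} gives
\begin{equation}\label{tr}
\langle\bar T_\rho^r(\cdot+y)\rangle\lessapprox\frac{\rho^2}{r\ep}\Big(1+\frac{[y]^2}{r^2}\Big)\cB,\qquad r^2\leq\rho\leq4r .
\end{equation}

Fix $c$ and $z=(t,x)$, and write $P_s=P_s^c$. Let $R_l=2^l\ep$ for $0\leq l\leq l_*$, where $R_{l_*}\in(1/2,1]$. Define
\[
r_l=\max(\ep,R_l^2),\quad\Phi_l=P_{R_l^2}u_{r_l}+R_l^2f_c,\quad\Phi_{-1}=u,\quad\phi_l=\Phi_{l-1}-\Phi_l .
\]
We regard these as functions of $\mathbf y=(y_1,y_2)\in\R^2$ by evaluating them at
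\[
(t+\Delta,\ x+b_c\Delta+\sigma_cy_1+h_cy_2).
\]
With $|\mathbf y|_*=\max(|y_1|,|y_2|^{1/2})$, set
\[
I_l=\max_{i+j\leq4}\ \sup_{|\mathbf y|_*\leq R_l}R_l^{i+2j}|\partial_{y_1}^i\partial_{y_2}^j\phi_l|,\qquad J_l=\sup_{|\mathbf y|_*\leq R_l}|u-\Phi_l| .
\]
Let $\mathcal P$ be the part of the Taylor series of $u$ at $\mathbf y=0$ formed by the monomials $y_1^iy_2^j$ with $i+2j<q$. Then
\begin{equation}\label{taylor}
|u-\mathcal P|(\mathbf y)\leq C\sum_l\Big[I_l\Big(\frac{|\mathbf y|_*}{R_l}\Big)^q+J_l\Big(\frac{|\mathbf y|_*}{R_l}\Big)^p\Big]+CM|\mathbf y|_*^q .
\end{equation}
To see this when $R_{l-1}<|\mathbf y|_*\leq R_l$, write $u=(u-\Phi_l)+\sum_{k>l}\phi_k+\Phi_{l_*}$. Bound $u-\Phi_l$ by $J_l$. For $k\leq l$, bound the Taylor polynomial of $\phi_k$ by $CI_k(|\mathbf y|_*/R_k)^q$. Apply Taylor's formula to the remaining terms, noting that the derivatives of $\Phi_{l_*}$ are bounded. For $|\mathbf y|_*\leq R_0$ use Taylor's formula throughout. For $|\mathbf y|_*>R_{l_*}$ use $|u-\Phi_{l_*}|\leq CM$.

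The numbers $\hat P^cu(z)$ and $P_\Delta u(z)$ are the expectations of $u$ at $\mathbf y=(\sqrt\Delta\tilde\xi,\Delta(\tilde\xi^2-1))$ and at $\mathbf y=(\sqrt\Delta\mathcal N,0)$. By the definition of $q$, the polynomial $\mathcal P$ has the same expectation under both laws. Thus (H3) and \eqref{taylor} yield
\begin{equation}\label{onestep}
|\hat P^cu-P_\Delta u|\leq C\sum_l\big[I_lR_l^{-q}\Delta^{q/2}+J_lR_l^{-p}\Delta^{p/2}\big]+CM\Delta^{q/2}.
\end{equation}

Step 2. Bound on $I_l$. Since $\phi_0=\int_0^{\ep^2}P_s\psi_c[u]ds$, \eqref{ur} gives $I_0\lessapprox\bar T^\ep_{\ep^2}(z)$. For $l\geq1$, write $R=R_l$ and $r=r_{l-1}$. Then
\[
\phi_l=\int_{R^2/4}^{R^2}P_s\psi_c[u_r]ds+P_{R^2}(u_r-u_{r_l}).
\]
Let the $y_2$-derivatives act on the functions under $P_s$, and recall that $R^2\leq4r$. Let the $y_1$-derivatives act on the one-dimensional heat kernel $p_s$. The second term vanishes if $R^2\leq\ep$, and otherwise contributes at most $CMR^2$ to $I_l$.

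For the first term, note that for $|y_1|\leq R$ and $i\leq4$,
\[
R^i|p_s^{(i)}(\eta-y_1)|\leq Ce^{5|\eta|/R}p_s(\eta).
\]
On $|\eta|\leq\nu R\log(1/\ep)$ the exponential factor is at most $\ep^{-5\nu}$. Over the complement, the right side has integral $O(\ep^2)$. This part is absorbed because $r^j|D_x^j\psi_c[u_r]|\leq Cr^{-2}\inf\Psi_c^r$. Consequently $I_l\lessapprox\bar T^r_{R^2}(z)+MR^21_{\{R^2>\ep\}}$. By \eqref{tr} and $2<q\leq4$, for all $l\geq0$,
\begin{equation}\label{Il}
\langle I_l\rangle\lessapprox\min\big(R_l^4/\ep^2,\,R_l^2/\ep\big)\cB\leq R_l^q\ep^{-q/2}\cB .
\end{equation}

Step 3. Bound on $J_l$. Now let $R=R_l$ and $r=\max(\ep,R^{2\kappa})$, so that $R^2\leq r\leq R$. Then
\[
|u-\Phi_l|\leq\int_0^{R^2}P_s|\psi_c[u_r]|ds+CMr1_{\{r>\ep\}} .
\]
Put $z_-=z-(2R^2,0)$, $s_0=\min(r^{1/\gamma},R^2)$ and $\Xi(s,\eta)=\bar\Psi_c^r(z_-+(s,b_cs+\sigma_c\eta))$. Let $|\mathbf y|_*\leq R$. By \eqref{ur}, for each $s'\in[0,s_0]$ the last integral is
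\[
\lessapprox\int_0^{R^2}\!\!\int_\R p_s(\eta-y_1)\,\Xi(s+s'+2R^2,\eta)\,d\eta\,ds,
\]
because the corresponding points are at $[\,\cdot\,]$-distance $O(r)$.

Average over $s'$. At the time $S=s+s'+2R^2\in[2R^2,4R^2]$, the resulting kernel is at most
\[
Cs_0^{-1/2}e^{-(\eta-y_1)^2/(2R^2)}\leq CRs_0^{-1/2}p_S(\eta).
\]
Hence $J_l\lessapprox Rs_0^{-1/2}\bar T^r_{4R^2}(z_-)+Mr1_{\{r>\ep\}}$. By \eqref{tr}, the first term contributes $\lessapprox R^4(r\ep)^{-1}\cB$ to $\langle J_l\rangle$ if $\gamma=1$, and $\lessapprox R^7(r^4\ep)^{-1}\cB$ if $\gamma=1/2$.

Let $X=R^{2\kappa}/\ep$. We have shown that $\langle J_l\rangle\lessapprox\min(X^2,X)\cB$ if $\gamma=1$, and that $\langle J_l\rangle\lessapprox\min(X^5,X)\cB$ if $\gamma=1/2$. The number $p/(2\kappa)$ lies in $[1,2]$ and $[1,5]$ respectively. Therefore
\begin{equation}\label{Jl}
\langle J_l\rangle\lessapprox R_l^p\ep^{-p/(2\kappa)}\cB .
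\end{equation}

Step 4. Conclusion. We have
\[
\cE_c[u]=\Delta^{-1}(P_\Delta u-\hat P^cu)+\Delta^{-1}\int_0^\Delta(P_s\psi_c[u]-\psi_c[u])ds .
\]
By It\^o's formula, Lemma \ref{interp} and \eqref{star}, the last term is $\lessapprox\Delta\ep^{-2}\Psi_c^*$ in absolute value. There are $O(\log(1/\ep))$ values of $l$. So \eqref{star} and \eqref{onestep}--\eqref{Jl} give
\[
\langle|\cE[u]|\rangle\lessapprox\big(\Delta^{q/2-1}\ep^{-q/2}+\Delta^{p/2-1}\ep^{-p/(2\kappa)}+\Delta\ep^{-2}\big)\cB .
\]
Since $\beta<\beta^*\leq1/2$, each term in parentheses is a positive power of $\Delta$.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem \ref{main}]
Consider first a normalized problem, with $1/\Delta\in\mathbb N$. Let $\hat V$ solve \eqref{scheme} on $[0,1]$ with $\hat V(1,\cdot)=V(1,\cdot)$. We show that
\begin{equation}\label{unit}
|V-\hat V|\leq C\ep\quad\text{at the grid times in }[0,1].
\end{equation}
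It suffices to treat small $\Delta$.

Step 1. Lower bound on $V-\hat V$. We adapt the idea of Rubio de Francia's iteration from the theory of weights \cite{RdF}. We construct $C_0$-smooth functions $u_0,u_1,\dots$ such that $\chi_j:=\psi[u_j]+C_0\pi\geq0$. The function $u_0$ comes from Proposition \ref{env} with $\Gamma=0$.

Given $u_j$, apply Proposition \ref{cons} with $u=U=u_j$. It shows that $\Gamma=|\cE[u_j]|/(C_0\Delta^\vartheta)$ satisfies the hypothesis of Proposition \ref{env} with $M=1$. Let $u_{j+1}$ be the resulting function. By Lemma \ref{interp}, for small $\Delta$ independent of $j$,
\[
|\cE[u_j]|\leq C_\nu\ep^{-\nu}\Delta^\vartheta\chi_{j+1}+C_0\ep\leq\tfrac12\chi_{j+1}+C_0\ep .
\]
The function $u_*=\sum_{j\geq0}2^{-j-1}u_j$ satisfies $|u_*-V|\leq C_0\ep$ and
\begin{equation}\label{ustar}
\hat\psi[u_*]+2C_0\pi\geq\sum_{j\geq0}2^{-j-1}\big(\chi_j-\tfrac12\chi_{j+1}\big)=\tfrac12\chi_0\geq0 .
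\end{equation}
Use \eqref{ustar} with the labels for which $z'=z$, so that $\pi=\ep$. Backward induction gives $\hat V\leq u_*+C\ep\leq V+C\ep$.

Step 2. Upper bound on $V-\hat V$. Let $C_1\geq2C_0$ and $M\geq C_0$ be constants, to be chosen in this order. Set $W=u_*$ for $t\geq1$. For $t<1$, define recursively
\[
W=\max\Big\{V-M\ep,\ \sup_c\big[\hat P^cW+\Delta(f_c-C_1\pi_c)\big]\Big\}.
\]
By induction and \eqref{ustar}, $W$ is lower semicontinuous in $x$ and $V-M\ep\leq W\leq u_*$. Also, $\hat\psi[W]\geq-C_1\pi$ everywhere.

The function $W_-(z)=\inf_{[y]<\ep}W(z+y)$ is upper semicontinuous. Put $u=W_-^{(\ep)}$. Then $u$ is $CM$-smooth, and by \eqref{pishift},
\begin{equation}\label{ulow}
u\leq W,\qquad\psi[u]\geq-C\pi-|\cE[u]|,\qquad u\geq V-C\ep\ \text{ for }t\geq3 .
\end{equation}
Here $C$ does not depend on $M$.

Let $M'$ be the least number $\geq M$ such that $\frac12\langle|\psi[u]|\rangle\leq\cR^++M'\Pi$ for all walks. It is finite because $|\psi[u]|\leq CM\ep^{-2}\pi$. Proposition \ref{env}, with $\Gamma=\frac12|\psi[u]|$, gives a function $U$ satisfying \eqref{super} with constant $CM'$. By Lemma \ref{interp}, $|\psi[u]|\lessapprox\Psi$. Hence Proposition \ref{cons} gives
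\begin{equation}\label{Eu}
\langle|\cE[u]|\rangle\leq\Delta^\vartheta(\cR^++CM'\Pi).
\end{equation}
By \eqref{ulow}, $\frac12|\psi[u]|\leq\frac12\psi[u]+C\pi+|\cE[u]|$. Together with \eqref{dynkin}, this yields
\[
\tfrac12\langle|\psi[u]|\rangle\leq\big(\tfrac12+\Delta^\vartheta\big)\cR^++C(M+\Delta^\vartheta M')\Pi .
\]
The minimality of $M'$ now implies $M'\leq CM$ for small $\Delta$.

Let $z=(t,x)$ with $0\leq t\leq1$. Run a nearly optimal strategy of the binomial scheme from $z$ until the time exceeds $3$. This walk has $\cR^++\Pi\leq C\ep$. From \eqref{dynkin}, \eqref{ulow} and \eqref{Eu} we obtain
\[
W(z)\geq u(z)\geq V(z)-C_2\ep\,(1+M\Delta^\vartheta+M\ep),
\]
with $C_2$ independent of $M$. Choose $M>3C_2$. For small $\Delta$ we then have $W\geq V-3C_2\ep>V-M\ep$ on $[0,1]\times\R^m$. Thus, for $0\leq t<1$, $W$ equals the supremum over $c$ in its definition.

Backward induction with \eqref{couple} now gives, at the grid times and for all $x,\bar x$,
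\[
W(t,x)\leq\hat V(t,\bar x)+C_3e^{C_3(1-t)}\varphi(x-\bar x).
\]
Here $C_3$ depends on neither $C_1$ nor $M$, and we take $C_1$ large enough to absorb the term $CC_3e^{C_3}\Delta\pi_c$ produced by \eqref{couple}. Taking $\bar x=x$ completes the proof of \eqref{unit}.

Step 3. Conclusion. Return to the original problem, and extend its coefficients to $t<0$ by their values at $t=0$. Let $\lambda=2^j\Delta\leq T$ and
\[
\tilde v(t,x)=\lambda^{-1/2}v(T-2\lambda+\lambda t,\sqrt\lambda x).
\]
This is the value function of a problem with terminal time $2$, whose coefficients are the rescaled functions $\sqrt\lambda b$, $\sigma$, $\sqrt\lambda h$ and $\sqrt\lambda f$. They satisfy (H1)--(H2) uniformly in $\lambda$.

On $[-1/2,3/2]\times\R^m$, the function $\tilde v$ is uniformly Lipschitz for $[\,\cdot\,]$. For $\gamma=1/2$ this was recalled in Section 3.1. For $\gamma=1$, use Brownian scaling to write $\tilde v(t,x)$ as the value of a classical problem on $[0,1]$. At time $s$ its coefficients are evaluated at $t+(2-t)s$ and multiplied by $2-t$ or $\sqrt{2-t}$. They are uniformly Lipschitz in the parameter $t$. The standard stability estimate for stochastic differential equations therefore applies.

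Let $\chi$ be continuous, equal to $1$ on $[0,1]$, equal to $0$ outside $(-1/2,3/2)$, and linear on the two remaining intervals. Put $\iota(t)=\int_0^t\chi^2ds$. Evaluate the coefficients at time $\iota(t)$, multiply $\sigma$ by $\chi$, and multiply $b,h,f$ by $\chi^2$. This deterministic time change gives a normalized problem with $V(t,x)=\tilde v(\iota(t),x)$, and it changes nothing on $[0,1]$.

Apply \eqref{unit} with step $2^{-j}$. The scheme does not increase uniform distances, so for grid times $t\in[T-2\lambda,T-\lambda]$,
\[
\|(v-\hat v_\Delta)(t,\cdot)\|_\infty\leq\|(v-\hat v_\Delta)(T-\lambda,\cdot)\|_\infty+C\sqrt\lambda\,2^{-j\beta}.
\]
The error at $T-\Delta$ is $O(\sqrt\Delta)$. Since $\beta<1/2$, summing over $2^j\leq N$ gives the bound $C\sqrt\Delta\,N^{1/2-\beta}\leq C\Delta^\beta$.
\end{proof}

\begin{remark}
Under the assumptions of \cite{J}, both schemes of Example \ref{two} converge with every order below $1/2$. Indeed, each uses finitely many bounded symmetric laws.
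\end{remark}

\section{Examples}

\begin{example}[Optimality]
Let $\bar\sigma>0$, $m=T=1$, $b=-\bar\sigma^2$, $h=1$, $\sigma=f=0$ and $g(x)=x^+$. Then $v(0,0)=0$. Suppose that $\Theta$ contains $\bar\sigma\xi$, where $\E[\xi^2]=1$, and let $\xi_i$ be independent copies of $\xi$. Using this variable at every step and applying the Marcinkiewicz--Zygmund inequality, we get
\[
\hat v_\Delta(0,0)\geq\frac{\bar\sigma^2}{2N}\E\Big|\sum_{i=1}^N(\xi_i^2-1)\Big|\geq\frac cN\,\E\Big(\sum_{i=1}^N(\xi_i^2-1)^2\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality, this is at least $cN^{-1/2}\E|\xi^2-1|$. So no order above $1/2$ is possible in general. This applies in particular to the trinomial scheme with $\bar\sigma<1$ and to Gauss--Hermite schemes with at least three nodes.

For $2<p<4$, take $\Theta=\{\underline\sigma\xi,\bar\sigma\xi\}$, with $\xi$ symmetric and $P(|\xi|>y)\sim cy^{-p}(\log y)^{-2}$. Then \emph{(H3)} holds. With probability bounded away from zero, $\max_{i\leq N}\xi_i^2\geq N^{2/p}(\log N)^{-4/p}$. Hence, for large $N$,
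\[
\hat v_\Delta(0,0)-v(0,0)\geq c\,\Delta^{1-2/p}(\log N)^{-4/p}.
\]
Thus no order above $\min(1-2/p,1/2)$ holds under \emph{(H1)--(H3)}, even for symmetric laws and constant coefficients.
\end{example}

\begin{example}[Uniformity of the moments]
Let $\Theta$ consist of all bounded centered variables of variance one. Take $m=T=1$, $\sigma=1$, $b=h=f=0$ and $g(x)=-|x|$. Since $\inf_\Theta\E|\xi|=0$, we have $\hat v_\Delta(t_n,\cdot)=g$, whereas $v(0,0)=-\sqrt{2/\pi}$. So the third-moment assumption in \cite{J} must be read as uniform over $\Theta$. With this reading it is equivalent to our \emph{(H3)} with $p=3$ whenever $\underline\sigma>0$ or $\Theta$ is finite.
\end{example}

\begin{remark}
The exponent $\beta^*$ is optimal for $\gamma=1$ if $p\leq3$ or the third moments vanish. It is optimal for $\gamma=1/2$ if $p\geq7$ and the third moments vanish. We do not claim optimality in the other cases, nor an estimate at the endpoint $\beta=\beta^*$.
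\end{remark}

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{tube}]
By translating the walk, we may take $y=0$. We estimate $T_{\rho/2}$ for $\ep^2\leq\rho\leq8\ep$. In this proof $\psi_c=\psi_c[U]/M$, and $\Psi$, $\Psi^*$, $T_\rho$ and $\cB$ are also divided by $M$. Fix $\nu\in(0,1/8]$; constants may depend on $\nu$. Put $\rho'=C_4\ep^{-2\nu}\rho$, where $C_4\geq1$ is chosen in Step 2.

\medskip
Step 1. An almost monotone function of the generator. Let $\mathbb V=\R\times\R^m\times\mathbb S(m)\times\R$, where $\mathbb S(m)$ is the space of symmetric matrices, and let $d=\dim\mathbb V$. A label defines the vector $\ell_c=(1,b_c,\sigma_c\sigma_c^\top,f_c)$. The convex body
\[
K^\circ=\{w=(w^0,w^1,w^2,w^3):\ |w|\leq C\rho',\ w^2\geq0\}
\]
contains $0$ and all $\rho'\ell_c$. For $w\in K^\circ$ put $P_w\phi(t,x)=\E\phi(t+w^0,x+w^1+N(0,w^2))$ and
\[
F_z^0(w)=\frac{U(z)-P_wU(z)-w^3}{M},\qquad F_z(w)=\nu\int_0^1\lambda^{\nu-2}F_z^0(\lambda w)d\lambda .
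\]
The directional derivatives in $w$ satisfy $|\partial_eF_z^0|\leq C|e|/\ep$ and $\partial_{\ell_c}F_z^0(w)=P_w\psi_c(z)$.

The function $\fm_z(e)=\sup_{w\in K^\circ}(\partial_eF_z^0(w))^-$ is sublinear in $e$, and $\partial_eF_z\geq-\fm_z(e)$. Since $F_z^0(\lambda w)\geq-\lambda\fm_z(w)$, a change of variables gives
\begin{equation}\label{homog}
F_z(\mu w)\leq\mu^{1-\nu}\big(F_z(w)+\fm_z(w)\big),\qquad0<\mu\leq1 .
\end{equation}

Let $\delta H_i(w)$ be the conditional expectation of $F_{Z_{i+1}}(w)-F_{Z_i}(w)$ given the past. Applying \eqref{fine} to the derivatives of $\psi^\delta-\psi$, we get
\[
H_i(w)=\nu\int_0^1\lambda^{\nu-2}(P_{\lambda w}\psi_{c_i}-\psi_{c_i})(Z_i)\,d\lambda+O(\rho').
\]
Let $\lambda_0=\ep^2/\rho'$. For $\lambda\leq\lambda_0$, Lemma \ref{interp} and \eqref{star} give
\[
P_{\lambda w}|\psi_c|\lessapprox\Psi_c^*,\qquad|P_{\lambda w}\psi_c-\psi_c|\lessapprox(\lambda/\lambda_0)\Psi_c^* .
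\]
For $\lambda\geq\lambda_0$ we use $\psi_c\geq|\psi_c|-2\pi_c$ and $P_{\lambda w}\pi_c\leq C(\lambda/\lambda_0)\pi_c$.

Consider the integral $\nu\int_{\lambda_0}^1\lambda^{\nu-2}P_{\lambda w}|\psi_{c_i}|(Z_i)d\lambda$. Up to errors $\lessapprox\Psi^*_{c_i}(Z_i)/\lambda_0$, these estimates show that it is at most $H_i(w)$ and at least $|\partial_{\ell_{c_i}}F_{Z_i}(w)|$. Therefore
\begin{equation}\label{drift}
|\partial_{\ell_{c_i}}F_{Z_i}(w)|\leq H_i(w)+k_i,\qquad k_i:=C\ep^{-\nu}\lambda_0^{-1}\Psi^*_{c_i}(Z_i)\geq\rho'/\ep .
\end{equation}
Also $\fm_z(\ell_c)\leq C\min(1/\ep,\ \pi_c(z)+\rho'/\ep)$. Enlarging the constant in $k_i$, we obtain for all $z$
\begin{equation}\label{toll}
\fm_z(\rho'\ell_{c_i})\leq\rho'k_i+\ft(z,Z_i),\qquad\ft(z,z'):=C\rho'\ep^{-1}\min([z-z'],1)^2 .
\end{equation}
Note that $\ft(z,z'')\leq2\ft(z,z')+2\ft(z',z'')$. For stopping times $i_1\leq i_2\leq\dots\leq\tau$, the orthogonality of martingale increments gives
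\begin{equation}\label{tollsum}
\E\sum_l\ft(Z_{i_l},Z_{i_{l+1}})\leq C\rho'\ep^{-1}\langle1\rangle\leq C\langle k\rangle .
\end{equation}

\medskip
Step 2. Reduction to an inductive claim. For a convex body $K$ with $0\in K\subset K^\circ$, let $\av_K$ denote the mean over $K$, and define
\[
a_z(K)=\av_K|F_z|+\max_K\fm_z .
\]
For $e\in K/2$ and $w\in K$ we have $-\fm_z(e)\leq F_z(e)\leq F_z(e+w/2)+\fm_z(w)$. Averaging over $w$ shows that
\begin{equation}\label{half}
|F_z|\leq Ca_z(K)\quad\text{on }K/2 .
\end{equation}
Let $\omega_*=\rho'^2/\ep$. Let $\omega_0=\max(\omega_*,C\rho'/\ep)$, with $C$ such that $a_z(K^\circ)\leq\omega_0$ for all $z$. Then $\omega_0/\omega_*\leq C\ep^{-2}$, with $C$ independent of $C_4$. Put $s_\omega=\frac12(\omega_*/\omega)^\nu$, and choose $C_4$ so that $\rho/s_\omega\leq\rho'$ for all $\omega\leq\omega_0$.

We claim that there is $C_*$ such that, for every $\omega\in[\omega_*,\omega_0]$, every such $K$ and every walk,
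\begin{equation}\label{claim}
\E\sum_{i<\tau}\delta\,F_{Z_i}(\rho\ell_{c_i})^+\,1_{\{a_{Z_i}(K)\leq\omega,\ \rho\ell_{c_i}\in s_\omega K\}}\leq C_*\Big(\frac\omega{\omega_*}\Big)^{6\nu}\rho'\cS,
\end{equation}
where $\cS=\omega+a_{Z_0}(K)+\E a_{Z_\tau}(K)+\langle k\rangle$.

This claim implies the theorem. For $K=K^\circ$ and $\omega=\omega_0$ the indicator equals one, and \eqref{star} gives $\cS\leq C\ep^{-\nu}\rho'\ep^{-2}\cB$. Moreover, since $\psi_c\geq\Psi_c-3\pi_c$,
\[
F_z(\rho\ell_c)=\nu\int_0^1\lambda^{\nu-2}\int_0^{\lambda\rho}P_s^c\psi_c(z)\,ds\,d\lambda\geq\frac\nu2T_{\rho/2}(c,z)-C\frac{\rho^2}{\ep^2}\pi_c(z).
\]
Hence $\langle T_{\rho/2}\rangle\leq C\ep^{-17\nu}\rho^2\ep^{-2}\cB$, and $\nu$ is arbitrary.

\medskip
Step 3. A pointwise estimate. Fix $K$, and take the norm $|\cdot|_K$ and the center $w_\circ$ from John's theorem. Let $\chi$ be the probability density proportional to the $|\cdot|_K$-distance to the complement of $K$. Then $\chi+|\partial_e\chi|\leq C/|K|$ for $e\in K$, where $|K|$ is the volume. Define a seminorm and a linear functional by
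\[
\|e\|_z=\int|\partial_eF_z|\chi\,dw,\qquad\Lambda_z(e)=\int\partial_eF_z\,\chi\,dw=-\int F_z\,\partial_e\chi\,dw .
\]
They satisfy
\begin{equation}\label{sandwich}
-\fm_z(e)\leq\Lambda_z(e)\leq\|e\|_z\leq\Lambda_z(e)+2\fm_z(e).
\end{equation}
In particular, $\|e\|_z\leq Ca_z(K)$ for $e\in K$.

Let $\eta_1$ be a small constant and $\eta_{j+1}=\eta_j^{(d+2)/\nu}$. The constants $C$ below do not depend on $\eta_1$. We show that if $a_z(K)\leq\omega$, then there is $j=j(z)\leq d+1$ such that
\begin{equation}\label{gap}
F_z(e)\leq C\eta_j^{-2\nu}\big(\|e\|_z+\eta_j\omega\big)\quad\text{for all }e\in K/2 .
\end{equation}

Let $n_j$ be the largest dimension of a subspace on which $\|e\|_z\leq\eta_j^\nu\omega|e|_K$. These integers are nonincreasing, so $n_j=n_{j+1}$ for some $j\leq d+1$. Write $\eta=\eta_j$. Take a subspace $E$ of dimension $n_j$ on which $\|e\|_z\leq\eta^{d+2}\omega|e|_K$. On its orthogonal complement, $\|e\|_z\geq\frac12\eta^\nu\omega|e|_K$. Otherwise we could add a vector to $E$ and contradict the definition of $n_j$.

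Write $e\in K/2$ as $e'+e''$, with $e'\in E$ and $e''\perp E$. Then
\[
\|e'\|_z\leq d\eta^{d+2}\omega,\qquad|e''|_K\leq\mu:=2d\eta^{-\nu}(\|e\|_z/\omega+\eta).
\]
If $\mu>1/6$, then \eqref{gap} follows from \eqref{half}. Otherwise consider, for $|y|_K\leq1$, the segment
\[
w(s)=(1-s)e+\mu(2+s)w_\circ+\mu y,\qquad0\leq s\leq1 .
\]
It lies in $K$ at distance at least $\mu$ from the boundary. Furthermore,
\[
w(0)-e\in2\mu K,\qquad\dot w+e'=\mu w_\circ-e''\in\mu K,\qquad w(1)\in6\mu(K/2).
\]
It follows that
\[
F_z(e)\leq F_z(w(1))+3\mu\omega+\int_0^1|\partial_{e'}F_z(w(s))|ds .
\]
By \eqref{homog} and \eqref{half}, $F_z(w(1))\leq C\mu^{1-\nu}\omega$. The mean of the integral over $y$ is at most $C\mu^{-d-1}\|e'\|_z\leq C\eta\omega$. Since $\mu\geq\eta$, this proves \eqref{gap}.

\medskip
Step 4. Construction of smaller bodies. We prove \eqref{claim} by induction on $\lfloor\log_2(\omega/\omega_*)\rfloor$. A subscript $i$ on $F$, $a$, $\Lambda$, $\fm$ or $\|\cdot\|$ now stands for $Z_i$. By the definition of $H$, we have $\langle\av_K(H+k)\rangle\leq\cS$. Hence \eqref{drift} gives
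\begin{equation}\label{energy}
\E\sum_{i<\tau}\delta\|\ell_{c_i}\|_i\leq C\cS .
\end{equation}
Also, since $\int\partial_e\chi=0$, the conditional mean of $\Lambda_{i+1}(e)-\Lambda_i(e)$ is at most $C\delta\av_K(H_i+k_i)$ for each $e\in K$.

Consider an index $i<\tau$ at which the indicator in \eqref{claim} equals one. Call it \emph{$j$-good} if $j(Z_i)=j$ and
\[
\rho'(\|\ell_{c_i}\|_i+k_i)\leq\eta_j\omega .
\]
By \eqref{half} and \eqref{energy}, the indices that are good for no $j$ contribute at most $C\eta_{d+1}^{-1}\rho'\cS$ to \eqref{claim}. There are no $j$-good indices if $\eta_j\omega<\omega_*$. In particular, the first case of the induction holds.

Fix $j$ with $\eta_j\omega\geq\omega_*$. Write $\eta=\eta_j$ and $\omega_1=\eta\omega$, and say ``good'' for ``$j$-good''. For a good index $i$ define
\begin{multline*}
K_i=\big\{e\in K:\ \|e\|_i\leq\omega_1,\ \text{and}\\ \fm_z(e)\leq\omega_1+\ft(z,Z_i)\text{ for all $z$ with }a_z(K)\leq\omega\big\}.
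\end{multline*}
This is a convex body, and $C^{-1}\eta K\subset K_i\subset K$. By \eqref{toll}, it contains $e_i:=\rho\ell_{c_i}/s_\omega$.

Let $J\geq2$ be a constant depending only on $d$, to be chosen. Let $i_1$ be the first good index. Given $i_l$, put
\[
D_l(i)=\ft(Z_i,Z_{i_l})/\omega_1,\qquad Y_l(i)=D_l(i)+\max_{e\in K_{i_l}}\|e\|_i/\omega_1 .
\]
Let $i_{l+1}$ be the next good index $i$ at which $Y_l(i)>J$ or $\|e_i\|_{i_l}>J\omega_1$. This defines $i_1<\dots<i_Q$, with $Q=0$ if there is no good index. Put $i_{Q+1}=\tau$, and write $Y_l=Y_l(i_{l+1})$ for $l<Q$. We show that
\begin{equation}\label{count}
\E\Big[Q+\sum_{l<Q}Y_l\Big]\leq C\cS/\omega_1 .
\end{equation}

Let $l<Q$ and $i=i_{l+1}$. On $K_{i_l}$ we have $\fm_i\leq\omega_1(1+D_l(i))$. By \eqref{sandwich}, the affine function $\Lambda_i+2\omega_1(1+D_l(i))$ dominates $\|\cdot\|_i$ there. If $\bar e_l$ is the centroid of $K_{i_l}$, it follows that
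\[
\omega_1Y_l\leq\omega_1D_l(i)+(d+1)\big[\Lambda_i(\bar e_l)+2\omega_1(1+D_l(i))\big].
\]
Now $\Lambda_{i_l}(\bar e_l)\leq\omega_1$ and $\Lambda_\tau(\bar e_Q)\geq-a_\tau(K)$. The bound on the drift of $\Lambda$, applied on all $Q$ intervals, therefore gives
\[
\E\sum_{l<Q}\Lambda_{i_{l+1}}(\bar e_l)\leq\omega_1\E Q+C\cS .
\]
With \eqref{tollsum}, we obtain
\begin{equation}\label{Y}
\E\sum_{l<Q}Y_l\leq3(d+1)\E Q+C\cS/\omega_1 .
\end{equation}

Next we compare volumes, in the spirit of the ellipsoid method. The approximate triangle inequality for $\ft$ shows that $K_{i_{l+1}}$ contains $\tilde K:=K_{i_l}/(2+2Y_l)$. Suppose that $\|e_{i_{l+1}}\|_{i_l}>J\omega_1$. Then some linear functional is bounded by $1$ in absolute value on $\tilde K$ and exceeds $J$ at $e_{i_{l+1}}$. The cone with this vertex over the largest level section of $\tilde K$ lies in $K_{i_{l+1}}$, and its volume is at least $(J-1)|\tilde K|/(2d)$. In the remaining case $Y_l>J$. So in both cases
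\[
\log\big(|K_{i_{l+1}}|/|K_{i_l}|\big)\geq\log J-C_d(1+Y_l),
\]
where $C_d$ depends only on $d$. Summation gives
\[
(Q-1)\log J\leq C\log(1/\eta)+C_d\Big(Q+\sum_{l<Q}Y_l\Big).
\]
Combine this with \eqref{Y} and choose $J$ large. Since $\cS/\omega_1\geq1/\eta$, we obtain \eqref{count}.

\medskip
Step 5. Conclusion. Put $K_l'=K_{i_l}/2$. By \eqref{gap}, every good index $i\geq i_l$ satisfies
\begin{equation}\label{child}
a_i(K_l')\leq C\eta^{-2\nu}(1+Y_l(i))\omega_1 .
\end{equation}
At the final time, $a_\tau(K_Q')\leq Ca_\tau(K)$ by \eqref{half}. Let $\omega'=C(1+J)\eta^{1-2\nu}\omega$, with $C\geq1$ from \eqref{child}. If $\eta_1$ is small, then
\[
\omega_*\leq\omega'\leq\eta^{1/2}\omega\leq\omega/2,\qquad(4+4J)s_\omega\leq s_{\omega'} .
\]
For a good $i\in[i_l,i_{l+1})$ we have $Y_l(i)\leq J$ and $\|e_i\|_{i_l}\leq J\omega_1$. Since $e_i\in K_i$, this gives $e_i\in(2+2J)K_{i_l}$. Hence
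\[
a_i(K_l')\leq\omega',\qquad\rho\ell_{c_i}\in s_{\omega'}K_l' .
\]

Conditionally on the past at $i_l$, the part of the walk between $i_l$ and $i_{l+1}$ is again a walk. Apply the induction hypothesis to it, with $K_l'$ and $\omega'$. Let $\cS_l$ be the corresponding value of $\cS$. By \eqref{count} and \eqref{child},
\[
\E\sum_{l\leq Q}\cS_l\leq C\eta^{-2\nu}\omega_1\E\Big[Q+\sum_{l<Q}Y_l\Big]+C\,\E a_\tau(K)+\langle k\rangle\leq C\eta^{-2\nu}\cS .
\]
Since $(\omega'/\omega)^{6\nu}\leq\eta^{3\nu}$, the $j$-good indices contribute at most $C\eta^\nu C_*(\omega/\omega_*)^{6\nu}\rho'\cS$ to \eqref{claim}.

Choose $\eta_1$ so small that also $(d+1)C\eta_1^\nu\leq1/2$, and then take $C_*\geq2C/\eta_{d+1}$. Adding the contributions of $j=1,\dots,d+1$ and of the remaining indices proves \eqref{claim}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BJKL} J. Blessing, L. Jiang, M. Kupper and G. Liang, Convergence rates for Chernoff-type approximations of convex monotone semigroups, arXiv:2310.09830.
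\bibitem{DJ} K. Debrabant and E. R. Jakobsen, Semi-Lagrangian schemes for linear and fully non-linear diffusion equations, \emph{Math. Comp.} 82 (2013), 1433--1462.
\bibitem{HJY} M. Hu, S. Ji and S. Yang, A stochastic recursive optimal control problem under the $G$-expectation framework, \emph{Appl. Math. Optim.} 70 (2014), 253--278.
\bibitem{HL} S. Huang and G. Liang, A monotone scheme for $G$-equations with application to the explicit convergence rate of robust central limit theorem, arXiv:1904.07184.
\bibitem{JPR} E. R. Jakobsen, A. Picarelli and C. Reisinger, Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems, \emph{Electron. Commun. Probab.} 24 (2019), no. 59.
\bibitem{JM} A. Javeed and J. Milz, Sampling error in time-discretized stochastic optimal control, arXiv:2611.31632.
\bibitem{J} L. Jiang, Discrete-time approximation for stochastic optimal control problems under the $G$-expectation framework, arXiv:2104.02268.
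\bibitem{John} F. John, Extremum problems with inequalities as subsidiary conditions, in \emph{Studies and Essays Presented to R. Courant}, Interscience, 1948, 187--204.
\bibitem{K99} N. V. Krylov, Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies, \emph{Electron. J. Probab.} 4 (1999), no. 2.
\bibitem{K20} N. V. Krylov, On Shige Peng's central limit theorem, \emph{Stochastic Process. Appl.} 130 (2020), 1426--1434.
\bibitem{P} S. Peng, \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}, Springer, 2019.
\bibitem{PR} A. Picarelli and C. Reisinger, Probabilistic error analysis for some approximation schemes to optimal control problems, \emph{Systems Control Lett.} 137 (2020), 104619.
\bibitem{RdF} J. L. Rubio de Francia, Factorization theory and $A_p$ weights, \emph{Amer. J. Math.} 106 (1984), 533--547.
\bibitem{S} Y. Song, A Berry--Esseen bound of order $(1+\log n)/\sqrt n$ for Peng's central limit theorem, arXiv:2610.15419.
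\end{thebibliography}

\end{document}
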